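# Parameterized and fine-grained complexity of robust shortest paths with time windows

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pessoa, Di Puglia Pugliese, Guerriero and Poss (2015) proved that finding a path that meets deadlines under budgeted uncertainty is strongly NP-complete when the budget $\Gamma$ is part of the input. They also solved the problem with time windows of width $B$ in time $O(\Gamma|A|B^{\Gamma+1})$. We strengthen their hardness theorem: with numbers written in unary, the same deadline problem is XNLP-complete for the parameter $\Gamma$, and hence W[$t$]-hard for every $t$. We then identify the exponential part of the running time. Let $\sigma\le 1$ be the infimum of the $\alpha$ such that satisfiability can be decided in time $2^{\alpha w}$ times a polynomial, given a path decomposition of width $w$. Up to factors polynomial in the unary input size, the optimal exponent of $B^\Gamma$ is exactly $\sigma$ for both path problems. This remains true when $B^\Gamma$ is replaced by $\binom{B+\Gamma-1}{\Gamma}$ or, for deadlines, by a binomial coefficient that is at most $4^{\sqrt B}$. For the parameter $B$, the deadline problem is thus fixed-parameter tractable, whereas we show that the problem with time windows is XNLP-complete. These results rely on no complexity hypothesis.

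**Keywords:** Time windows, Budgeted uncertainty, Label-setting, Parameterized complexity, Fine-grained complexity.

## 1 Introduction

Consider a directed graph $G=(N,A)$, possibly with parallel arcs, with an origin $o$ and a destination $d$. Each arc $a$ has a cost $\kappa_a$, a nominal travel time $\overline r_a$ and a deviation $\hat r_a$. Each node $i$ has a time window $[\underline b_i,\overline b_i]$. All these numbers are non-negative integers. For travel times $r$, the arrival times along a path $(i_0,\dots,i_l)$ are $t_0=0$ and
$$t_j=\max(\underline b_{i_j},\,t_{j-1}+r_{i_{j-1}i_j}).$$

In the model of Bertsimas and Sim [5], up to $\Gamma$ arcs take time $\overline r_a+\hat r_a$ and the others take time $\overline r_a$. We suppose that $\Gamma\in\{1,\dots,|A|\}$. A path is *feasible* if $t_j\le\overline b_{i_j}$ for every $j$ in every such scenario. Problem $\mathcal U^\Gamma$-$TWSP$ asks for the least cost of a feasible $o$–$d$ path, and its decision version asks whether this cost is at most a given $K$. We put $B=\max_i(\overline b_i-\underline b_i+1)$ and denote by $|I|$ the size of an instance **with all numbers in unary**. Logarithms are in base 2.

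Let $\tau^g$ be the latest arrival time at the end of a path when at most $g$ arcs deviate. The *label* $(\tau^0,\dots,\tau^\Gamma)$ is zero at $o$. An arc $a=(i,j)$ transforms it into
$$\tilde\tau^0=\max(\underline b_j,\tau^0+\overline r_a),\qquad \tilde\tau^g=\max(\underline b_j,\ \tau^g+\overline r_a,\ \tau^{g-1}+\overline r_a+\hat r_a)\quad(g\ge1).\tag{1}$$

Pessoa et al. [15] use such labels to solve $\mathcal U^\Gamma$-$TWSP$ in time $O(\Gamma|A|B^{\Gamma+1})$. Their main theorem states that feasibility is strongly NP-complete on acyclic graphs with $\overline r=0$ and $\underline b=0$, a special case called $\mathcal U^\Gamma$-$PD$. The budget in their reduction grows with the instance. Their theorem therefore leaves room for an algorithm running in time $2^\Gamma|I|^{O(1)}$, and it does not say how far $B^{\Gamma}$ is from optimal.

The closest later result that we know of is due to Goldberg and Shabtay [11], who prove that robustly minimizing the number of tardy jobs is W[1]-hard for the parameter $\Gamma$. Sorting the jobs by due date turns their problem into a case of $\mathcal U^\Gamma$-$TWSP$ with costs and nominal times. Their reduction starts from $k$-Sum and needs large numbers, so it does not constrain pseudo-polynomial algorithms. Füchsle et al. [10] prove W[1]-hardness in the number of delays for a related routing problem on temporal graphs, where arcs follow a timetable. For the constrained shortest path problem without uncertainty, Abboud et al. [1] give a tight reduction from satisfiability.

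Lower bounds on running times are usually derived from conjectures. Several of these were refuted in 2026 [3], and recent work calls the Exponential Time Hypothesis itself into question (see [2]). We therefore state our results as reductions and equivalences. Following Iwata and Yoshida [12] and Lampis [13], we take satisfiability parameterized by pathwidth as the reference problem. Its optimal exponent $\sigma\in[0,1]$ is defined in Section 2.

**Contributions and structure of the paper** Write $M(p,q)=\binom{p+q}{p}$ and
$$\Lambda=M(\Gamma,B-1),\qquad L=\lfloor (B-1)/\Gamma\rfloor,\qquad \Lambda_0=M(\Gamma,L),$$
so that $\Lambda_0\le\Lambda\le B^\Gamma$. The *exponent* of a problem with respect to $F\in\{\Lambda_0,\Lambda,B^\Gamma\}$ is the infimum of the $\alpha\geq 0$ for which it has a deterministic algorithm running in time $F^\alpha|I|^{O(1)}$. We prove the following.

1. With unary numbers, $\mathcal U^\Gamma$-$PD$ is XNLP-complete for the parameter $\Gamma$. It has no $f(\Gamma)|I|^{O(1)}$ algorithm unless W[$t$] = FPT for all $t$.
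2. The exponent of $\mathcal U^\Gamma$-$PD$ with respect to $B^\Gamma$ or $\Lambda_0$ equals $\sigma$. So does the exponent of $\mathcal U^\Gamma$-$TWSP$ with respect to $B^\Gamma$ or $\Lambda$. For $\Lambda$, this persists when $\Gamma$ and $B$ tend to infinity at prescribed rates.
3. If $\underline b=0$, then $\mathcal U^\Gamma$-$TWSP$ is solvable in time $4^{\sqrt B}|I|^{O(1)}$. With general windows and unary numbers, it is XNLP-complete for the parameter $B$.
4. For each fixed $\Gamma$, an algorithm for $\mathcal U^\Gamma$-$TWSP$ with running time $B^\alpha$ times a polynomial in the *binary* input size must have $\alpha\ge\sigma\Gamma$. A running time $O(|A|B^{\Gamma+1-\epsilon})$ would refute the randomized $k$-cycle hypothesis.

Section 2 presents the reference problem. Sections 3 and 4 contain the reductions to deadlines and to time windows, and Section 5 gives the algorithms. Two technical proofs are deferred to the appendices.

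## 2 A reference problem

### 2.1 Satisfiability with few cells

CELL SATISFIABILITY ($CS$)

**Input:** $w$ Boolean cells, initially 0, and a list of instructions. A *guess* overwrites a specified cell with an arbitrary bit. A *test* requires a specified non-empty clause to hold for the current values of the cells.

**Question:** Can the guesses be made so that all tests succeed?

We denote the length of the input by $m\ge w$. Problem $CS$ is CNF satisfiability with a given path decomposition of the primal graph whose bags have size at most $w$. In one direction, each variable receives a free cell when it first enters a bag. In the other, each guess creates a new variable. We define
$$\sigma=\inf\{\alpha\ge0:\ CS\text{ has a deterministic algorithm with running time }2^{\alpha w}m^{O(1)}\}.$$
Dynamic programming gives $\sigma\le1$. The assertion $\sigma=1$ is the primal pathwidth SETH of [13], which we do not assume.

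The next lemma is the space-preserving form of Cook's construction used in [12].

**Lemma 1.** *Fix a nondeterministic machine with a read-only input $x$, a binary main tape of $w$ cells and $O(\log T)$ further bits of memory, which halts within $T\ge\max(|x|,w,2)$ steps. In space $O(\log T)$ one can construct an instance of $CS$, with $w+O(\log T)$ cells and length $T^{O(1)}$, that is positive if and only if the machine accepts $x$.*

*Proof.* Use $w$ cells for the main tape and $O(\log T)$ control cells for the state, the head positions and the remaining memory. A condition on $O(\log T)$ cells is a conjunction of $T^{O(1)}$ clauses. To assign a function of $O(\log T)$ cells to a cell, guess its value in a scratch cell and test it, then guess the target cell and test equality.

To simulate a step, guess the scanned bit and a transition. Test that the transition is legal and, for each $j$, that the guessed bit equals cell $j$ if the head is at $j$. Then update the tape cells one at a time, followed by the control cells. Halting configurations are left unchanged. After $T$ steps, test acceptance. $\square$

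The class XNLP [9, 6] contains the parameterized problems solvable nondeterministically in time $f(k)n^{O(1)}$ and, simultaneously, space $f(k)\log n$. Here $n$ is the input size, $k$ is the parameter and $f$ is computable. Hardness refers to parameterized reductions working in space $O(g(k)+\log n)$ for a computable $g$. It implies W[$t$]-hardness for all $t$ [6, Lemma 2.2].

**Remark 1.** *By Lemma 1, every problem in XNLP reduces in this sense to instances of $CS$ with at most $h\lceil\log n\rceil$ cells, where $h$ is a computable function of $k$.*

### 2.2 Queue graphs

An *$(h,Q)$-queue graph* has its nodes in levels $0,\dots,\ell$, where $h$ divides $\ell$. Level 0 consists of the source and level $\ell$ consists of the sink. Each arc goes from some level $t-1$ to level $t$, and these arcs form *layer* $t$. The layers are grouped into *rounds* of $h$ consecutive layers.

Each arc carries a pair $(u,v)\in\{0,\dots,Q-1\}^2$; we say that it reads $u$ and writes $v$. A source–sink path with pairs $(u_t,v_t)$ is *consistent* if
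$$u_t=v_{t-h}\quad(t=1,\dots,\ell),\qquad\text{where } v_t=0\text{ for }t\le0.$$

**Lemma 2.** *Let $he\ge w$ and $Q=2^e$. From an instance of $CS$ one can construct, in space $O(\log(mhQ))$, an $(h,Q)$-queue graph with $O(mhQ)$ arcs and at most $mh$ layers that has a consistent path if and only if the instance is positive.*

*Proof.* View each instruction as a choice among *options* $(j,\beta,\beta')$, meaning that cell $j$ must hold $\beta$ and is then set to $\beta'$. A guess has four options. A test has one option per literal, with $\beta'=\beta$.

Divide the cells into $h$ registers of $e$ bits, adding unused cells if needed. Represent an option by a chain of $h$ bundles of parallel arcs. If register $i$ does not contain cell $j$, bundle $i$ has an arc $(u,u)$ for every $u$. Otherwise it has an arc $(u,v)$ for every $u$ in which cell $j$ equals $\beta$, where $v$ is $u$ with that cell set to $\beta'$.

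Join the chains of one instruction in parallel to form a round, and join the rounds in series. A path is consistent exactly when the first round reads zeros and each later round reads what the previous one wrote. Such paths are the successful executions. $\square$

## 3 Complexity of $\mathcal U^\Gamma$-$PD$

We consider the problem of [15, Theorem 4]. Here $B-1$ is the largest deadline.

ROBUST PATH WITH DEADLINES ($\mathcal U^\Gamma$-$PD$)

**Input:** An acyclic digraph with nodes $o$ and $d$, deviations $\hat r$, deadlines $\overline b$ and a budget $\Gamma$.

**Question:** Is there an $o$–$d$ path such that, at each of its nodes $i$, the $\Gamma$ largest deviations met so far (all of them, if there are fewer) sum to at most $\overline b_i$?

From [15] we borrow the idea of letting deviations increase along the path, so that new ones displace old ones in the worst scenario. We use this mechanism as a memory that can be read and rewritten any number of times. Deadlines give only one-sided checks on the values read. A single checksum turns all these checks into equalities.

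**Lemma 3.** *Let $he\ge w$ and $Q=2^e$. An instance of $CS$ reduces to an instance of $\mathcal U^\Gamma$-$PD$ with $\Gamma=h$ and $B=O(mh^2Q)$. The reduction uses space $O(\log(mhQ))$. Its running time and $|I|$ are at most $(mhQ)^{c_0}$ for an absolute constant $c_0$.*

*Proof.* Take the queue graph of Lemma 2 and append $h$ bundles, each with the arcs $(u,0)$ for all $u$. This does not affect the existence of a consistent path. The graph now has $\ell\le(m+1)h$ layers, and the last $h$ layers write only zeros.

**Construction** The new nodes are the triples $(i,S,Z)$, where $i$ is a node of the queue graph and $S,Z$ are integers with $0\le S\le hQ$ and $|Z|\le\ell hQ$. An arc from $i$ to $j$ in layer $t$ with pair $(u,v)$ yields the arcs
$$(i,S,Z)\to(j,S',Z+S'-hv),\qquad S'=S+v-u,$$
whenever both triples are in range. These arcs have deviation $tQ+v$. If $i$ is in level $t$, the deadline of $(i,S,Z)$ is
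$$\theta_t+S,\qquad\text{where }\theta_t=Q\sum_{t'=\max(1,t-h+1)}^{t}t'.$$
Put $o=(\text{source},0,0)$, $d=(\text{sink},0,0)$ and $\Gamma=h$. The stated bounds on size, time and space follow.

Deviations increase strictly along every path. The worst arrival time after $t$ arcs is therefore $\theta_t+V_t$, where $V_t=v_{t-h+1}+\dots+v_t$. Let $S_t,Z_t$ be the counters at that point. The slack in the deadline is
$$S_t-V_t=\sum_{t'\le t}(v_{t'-h}-u_{t'}).\tag{2}$$
Since the last $h$ values written are zero, $\sum_{t=1}^\ell V_t=h\sum_{t=1}^\ell v_t$. Hence
$$Z_\ell=\sum_{t=1}^\ell(S_t-V_t).\tag{3}$$

**Equivalence** On a feasible $o$–$d$ path, all slacks are non-negative and $Z_\ell=0$. By (3) all slacks vanish, and (2) then gives $u_t=v_{t-h}$ for every $t$.

Conversely, compute the counters along a consistent path. By (2), $S_t=V_t\in[0,hQ]$. Thus $|Z_t|\le thQ$ and $S_\ell=0$, and $Z_\ell=0$ by (3). The path therefore lifts to an $o$–$d$ path that meets every deadline with equality. $\square$

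Taking $e=1$ and $h=w$ recovers strong NP-hardness. Longer registers give the two stronger statements below.

**Theorem 1.** *With unary numbers, $\mathcal U^\Gamma$-$PD$ and the decision version of $\mathcal U^\Gamma$-$TWSP$ are XNLP-complete for the parameter $\Gamma$.*

*Proof.* Hardness follows from Remark 1 and Lemma 3 with $e=\lceil\log n\rceil$, because then $Q\le2n$ and $\Gamma=h$.

For membership, define labels and feasibility for walks by (1). Labels never decrease along a walk, and the map (1) is monotone. Deleting a cycle thus preserves feasibility and does not increase the cost. It suffices to guess a walk with fewer than $|N|$ arcs, storing only its length, last node, cost and label. This takes $O(\Gamma\log|I|)$ bits. $\square$

**Theorem 2.** *If $\mathcal U^\Gamma$-$PD$ can be solved in time $f(\Gamma)B^{\alpha\Gamma}|I|^{O(1)}$ for some function $f$ and some $\alpha\ge0$, then $\alpha\ge\sigma$.*

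*Proof.* Let $c\ge1$ bound the degree of the polynomial. Fix $h$ and apply Lemma 3 with $e=\lceil w/h\rceil$. Then $f(\Gamma)$ is a constant and $B^\Gamma\le2^wm^{O(1)}$, with a degree that depends on $h$. We solve $CS$ in time $2^{(\alpha+cc_0/h)w}m^{O(1)}$. Hence $\sigma\le\alpha+cc_0/h$ for every $h$. $\square$

## 4 Complexity of $\mathcal U^\Gamma$-$TWSP$

In Lemma 3, $B$ grows with the number of instructions. We show next that waiting removes this dependence and that one non-zero deviation value is then enough.

### 4.1 Window graphs

A *$(\Gamma,s)$-window graph* is an acyclic digraph with a source and a sink, in which every node lies on a source–sink path. Each arc is either an *ordinary arc* with a weight in $\{0,\dots,s\}$ or a *separator* with a target in $\{0,\dots,s\}$. All source–sink paths contain the same number $\ell$ of separators and end with a separator.

On such a path, *segment* $t$ consists of the ordinary arcs between separator $t-1$ (the source if $t=1$) and separator $t$. Let $y_t$ be its weight, with $y_t=0$ for $t\le0$, and let $z_t$ be the target of separator $t$. Put $Y_t=y_{t-\Gamma}+\dots+y_t$. The path is *exact* if $Y_t=z_t$ for $t=1,\dots,\ell$. With $z_0=0$, this is equivalent to
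$$z_t-z_{t-1}=y_t-y_{t-\Gamma-1}\qquad(t=1,\dots,\ell).\tag{4}$$

**Lemma 4.** *The existence of an exact path in a $(\Gamma,s)$-window graph reduces to the decision version of $\mathcal U^\Gamma$-$TWSP$ on an acyclic graph, with $B=s+1$ and all deviations in $\{0,s\}$. Either of the following can be required in addition.*

*(a) The number of arcs at most doubles, and the costs are $O(\Gamma s|A|)$.*

*(b) All costs are zero, and $|I|$ is polynomial in $\Gamma$, $s$ and the size of the window graph.*

*Proof.* Insert an ordinary arc of weight 0 before each separator, so that every separator has its own tail node. Let $\lambda(i)$ be the number of separators on a path from the source to $i$; it does not depend on the path. Set $\underline b_i=\lambda(i)s$. Set $\overline b_i=\lambda(i)s+z$ if $i$ is the tail of a separator with target $z$, and $\overline b_i=\lambda(i)s+s$ otherwise. An ordinary arc of weight $y$ receives $(\overline r,\hat r)=(y,0)$, and a separator receives $(0,s)$.

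**Labels** At node $i$, put $\eta^g=\tau^g-\lambda(i)s$. We claim that, if all earlier windows are met, $\eta^g$ is the weight collected since the $(g+1)$-th most recent separator, or since the source if there is no such separator.

The claim holds at the source. By (1), an ordinary arc adds its weight to every $\eta^g$. At the tail of a separator, feasibility gives $0\le\eta^g\le s$, so (1) yields
$$\tilde\eta^0=\max(0,\eta^0-s)=0,\qquad\tilde\eta^g=\max(0,\eta^g-s,\eta^{g-1})=\eta^{g-1}.$$
This proves the claim. Thus $\eta^\Gamma=Y_t$ at the tail of separator $t$. It is at most $Y_t$ elsewhere in segment $t$, and at most $Y_\ell$ at the sink. A path is therefore feasible if and only if $Y_t\le z_t$ for all $t$.

**Forcing equality** Give each separator a *charge* equal to its target. Give an ordinary arc of weight $y$ in segment $t$ the charge $-\min(\Gamma+1,\ell-t+1)\,y$. The total charge of a path is $\sum_t(z_t-Y_t)$. On a feasible path it is non-negative, and it vanishes if and only if the path is exact.

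For (a), take a topological numbering $\pi$ of the nodes. Let the cost of $(i,j)$ be its charge plus $(\Gamma+1)s(\pi(j)-\pi(i))$, which is non-negative. Put $K=(\Gamma+1)s(\pi(d)-\pi(o))$.

For (b), replace each node by copies that record the accumulated charge, an integer of absolute value at most $(\Gamma+1)s|A|$. The origin and destination are the copies of the source and sink with charge zero. $\square$

**Lemma 5.** *Let $q,s'\ge1$ be integers with*
$$hq\le\Gamma+1,\qquad(h+1)s'\le s,\qquad M(q-1,s')\ge Q.\tag{5}$$
*An $(h,Q)$-queue graph can be transformed into a $(\Gamma,s)$-window graph, with $O(\Gamma)$ times as many arcs, that has an exact path if and only if the queue graph has a consistent path.*

*Proof.* There are $M(q-1,s')$ vectors of $q$ non-negative integers with sum $s'$. Let $x(0),\dots,x(Q-1)$ be the first $Q$ of them in lexicographic order.

Replace an arc with pair $(u,v)$ by a path of $q$ segments. Segment $i$ is one arc of weight $x_i(v)$, followed by a separator with target
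$$hs'+\sum_{j\le i}\big(x_j(v)-x_j(u)\big)\in[0,s].$$
The last of these targets is $hs'$. At the end of each round, add $\Gamma+1-hq$ empty segments with target $hs'$, so that each round has $\Gamma+1$ segments.

Finally, prepend a path of $\Gamma+1$ segments whose weights are $h$ copies of $x(0)$ followed by zeros. Its targets are the prefix sums of these weights, so its last target is $hs'$.

Equation (4) holds on this initial path. At a later padding segment, both of its sides are zero. At the $i$-th segment arising from layer $t$, it reads
$$x_i(v_t)-x_i(u_t)=x_i(v_t)-x_i(v_{t-h}).$$
The vectors $x(u)$ are distinct, so these equations hold if and only if $u_t=v_{t-h}$ for all $t$. $\square$

### 4.2 Narrow windows and prescribed growth rates

**Theorem 3.** *With unary numbers, the decision version of $\mathcal U^\Gamma$-$TWSP$ is XNLP-complete for the parameter $B$. Hardness holds on acyclic graphs with zero costs and a single non-zero deviation value.*

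*Proof.* A feasible label is determined by $\tau^0$ and by the positions and values of its at most $B-1$ non-zero differences $\tau^g-\tau^{g-1}$. The machine of Theorem 1 can thus work in space $O(B\log|I|)$.

For hardness, combine Remark 1 with Lemma 2 for $e=\lceil\log n\rceil$. Apply Lemma 5 with $q=Q$, $s'=1$, $s=h+1$ and $\Gamma=hQ-1$, and then Lemma 4(b). We obtain $B=h+2$. The vectors $x(u)$ are unit vectors, and each step takes space logarithmic in the size of the queue graph. $\square$

A *regime* is a sequence $(\Gamma_n,B_n)$, computable in time polynomial in $n$, such that
$$\min(\Gamma_n,B_n)\to\infty\qquad\text{and}\qquad\log M(\Gamma_n,B_n-1)=n+o(n).$$
An instance belongs to the regime if its pair $(\Gamma,B)$ occurs in the sequence. For example, $\Gamma_n=B_n=\lceil n/2\rceil$ is a regime.

**Theorem 4.** *If the instances of $\mathcal U^\Gamma$-$TWSP$ in some regime can be solved in time $\Lambda^\alpha|I|^{O(1)}$ with $\alpha\ge0$, then $\alpha\ge\sigma$. This holds under the restrictions of Theorem 3.*

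*Proof.* Let $c\ge1$ bound the degree of the polynomial, and fix $h$. Given an instance of $CS$, put $Q=2^{\lceil w/h\rceil}$, $n=\lceil(1+2/h)w\rceil$ and
$$\Gamma=\Gamma_n,\qquad s=B_n-1,\qquad q=\Big\lfloor\frac{\Gamma}{h+1}\Big\rfloor+1,\qquad s'=\Big\lfloor\frac{s}{h+1}\Big\rfloor.$$
By Appendix A, we have $\Gamma+s=2^{o(w)}$ and
$$\log M(q-1,s')=\frac{n}{h+1}+o(n)=\frac{h+2}{h+1}\cdot\frac wh+o(w).$$
Hence (5) holds for all large $w$. Bounded values of $w$ are handled by dynamic programming.

Lemmas 2, 5 and 4(b) produce an equivalent instance in the regime. Its size and construction time are at most $(m2^{w/h+o(w)})^{c_1}$ for an absolute constant $c_1$, and $\Lambda=2^{n+o(n)}$. Therefore $\sigma\le\alpha(1+2/h)+cc_1/h$ for every $h$. $\square$

### 4.3 Fixed budget

When $\Gamma$ is fixed, the problem is polynomial in $|I|$, so we measure the dependence on $B$ directly. The $k$-cycle hypothesis (see [8]) states that, for each $\epsilon>0$, there is a $k$ such that directed $k$-cycles cannot be detected in time $O(|E|^{2-\epsilon})$ in digraphs $(V,E)$.

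**Theorem 5.** *Fix $\Gamma\ge1$.*

*(a) If $\mathcal U^\Gamma$-$TWSP$ can be solved in time $B^\alpha$ times a polynomial in the binary input size, then $\alpha\ge\sigma\Gamma$.*

*(b) Suppose that it can be solved in time $O(|A|B^{\Gamma+1-\epsilon})$ on the word RAM, for some $0<\epsilon\le1$. Then, for every fixed $k$, directed $k$-cycles can be detected in randomized time $O(|E|^{2-\epsilon/(\Gamma+1)})$.*

*Proof.* **Part (a)** Divide the cells of an instance of $CS$ into $\Gamma$ registers of $e=\lceil w/\Gamma\rceil$ bits. Put $s'=\Gamma2^e$ and $s=2s'$. The window graph starts with $\Gamma+1$ segments whose weights and targets are both $(0,\dots,0,s')$.

Consider an option $(j,\beta,\beta')$, where cell $j$ is bit $p_0$ of register $i_0$. We represent it by a chain of $\Gamma+1$ segments.

- Segment $i\le\Gamma$ has, for $p=0,\dots,e-1$, two parallel arcs of weights $0$ and $2^p$. For $(i,p)=(i_0,p_0)$, only the arc of weight $\beta'2^{p_0}$ is kept.
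- Segment $\Gamma+1$ has such a pair for each $2^p\le s'$.
- Separators $i_0,\dots,\Gamma$ have target $s'+\Delta$, where $\Delta=(\beta'-\beta)2^{p_0}$. The other separators have target $s'$.

Join the options in parallel and the instructions in series.

On an exact path, (4) shows that each of the first $\Gamma$ segment weights equals its value in the preceding chain, except that weight $i_0$ changes by $\Delta$. Its new bit $p_0$ is $\beta'$. So its old bit $p_0$ was $\beta$, and no other bit changes. An exact path thus describes a successful execution. Conversely, a successful execution gives an exact path: write the registers in the first $\Gamma$ segments, and let the last segment complete their sum to $s'$.

Lemma 4(a) gives an instance of binary size $m^{O(1)}$ with $B=O(2^{w/\Gamma})$. Hence $\sigma\le\alpha/\Gamma$.

**Part (b)** Remove isolated vertices. As in [4], colour the vertices randomly with $0,\dots,k-1$, and keep only the arcs from a colour $i$ to the colour $i+1 \bmod k$. Split each vertex $v$ of colour 0 into $v^+$, which keeps the outgoing arcs, and $v^-$, which keeps the incoming arcs. The graph is now acyclic. A path from $v^+$ to $v^-$ is a $k$-cycle of the input, and a given $k$-cycle survives with probability at least $k^{-k}$.

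Give all these arcs weight 0. Put $\rho=\lceil|V|^{1/(\Gamma+1)}\rceil$ and $s=(\Gamma+1)\rho$, and assign distinct vectors $x(v)\in\{0,\dots,\rho-1\}^{\Gamma+1}$ to the vertices.

Join a new source to each $v^+$ by arcs of weights $x_1(v),\dots,x_{\Gamma+1}(v)$. Between consecutive arcs, place a separator whose target is the weight collected so far. Join each $v^-$ to a new sink by $\Gamma+1$ separators, the $g$-th having target $x_g(v)+\dots+x_{\Gamma+1}(v)$. Discard the nodes that lie on no source–sink path.

A path through $u^+$ and $v^-$ is exact if and only if $x(u)$ and $x(v)$ have the same suffix sums, that is, $u=v$. Lemma 4(a) gives, in linear time, an instance with $|A|=O(|E|)$ and $B=O(|E|^{1/(\Gamma+1)})$. Repeating the colouring $O(k^k)$ times proves the claim. $\square$

## 5 Compact labels

We turn to upper bounds. As noted in the proof of Theorem 1, it is enough to optimize over walks.

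### 5.1 Counting labels

For deadlines, it is known that a label can store the $\Gamma$ largest deviations [14, 11]. We observe that the stored values can be truncated at $L$.

**Theorem 6.** *Up to a factor polynomial in the binary input size, $\mathcal U^\Gamma$-$TWSP$ can be solved in time $B\Lambda$. If $\underline b=0$, it can be solved in time $B\Lambda_0\le B\,4^{\sqrt B}$, up to such a factor.*

*Proof.* In a feasible label, the *gaps* $x_g=\tau^g-\tau^{g-1}$, for $g=1,\dots,\Gamma$, are non-negative and sum to at most $B-1$. There are $\Lambda$ such vectors. Apart from the initial label, $\tau^0$ takes at most $B$ values at each node. Dijkstra's algorithm on the pairs (node, label) gives the first bound.

Suppose that $\underline b=0$. Let $H$ be the multiset of the $\Gamma$ largest deviations met so far, padded with zeros. Then $\tau^\Gamma$ is the nominal length plus the sum of $H$. Feasibility gives $\tau^\Gamma\le B-1$, so $\mu=\min H$ is at most $L$.

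Store $\tau^\Gamma$ and the multiset $H'=\{\min(y,L):y\in H\}$, whose minimum is also $\mu$. An arc $a$ increases $\tau^\Gamma$ by $\overline r_a+\max(0,\hat r_a-\mu)$. If $\hat r_a>\mu$, it also replaces one copy of $\mu$ in $H'$ by $\min(\hat r_a,L)$. The stored data therefore determine all transitions and feasibility tests, and they take at most $B\Lambda_0$ values. The bound $\Lambda_0\le4^{\sqrt B}$ is proved in Appendix A. $\square$

### 5.2 Reduction to satisfiability

To match the exponent $\sigma$, we must store a label in about $\log\Lambda$ bits and update it without making a second copy. The following lemma is proved in Appendix B.

**Lemma 6.** *Fix $\delta>0$. A binary string that never has more than $p$ ones and $q$ zeros can be maintained on a binary tape of $(1+\delta)\log M(p,q)+O(\log(p+q+2))$ cells. Reading, inserting or deleting a symbol takes time polynomial in $p+q$ and $O(\log(p+q+2))$ further bits.*

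**Theorem 7.** *For every $\alpha>\sigma$, $\mathcal U^\Gamma$-$TWSP$ can be solved in time $\Lambda^\alpha|I|^{O(1)}$. If $\underline b=0$, it can be solved in time $\Lambda_0^\alpha|I|^{O(1)}$.*

*Proof.* Costs are written in unary, so it suffices to solve polynomially many decision problems. A nondeterministic machine guesses a walk with fewer than $|N|$ arcs. It stores the length, last node, cost and $\tau^0$ in $O(\log|I|)$ bits. Using Lemma 6 with $p=\Gamma$ and $q=B-1$, it stores the gaps as the string
$$0^{x_1}1\,0^{x_2}1\cdots0^{x_\Gamma}1.$$

Consider an arc $a=(i,j)$ and write $y_+=\max(y,0)$. Before waiting, (1) gives the values $\tau^0+\overline r_a$ and, for $g\ge1$, $\tau^{g-1}+\overline r_a+\max(x_g,\hat r_a)$. Their gaps are
$$(x_1-\hat r_a)_++\hat r_a\qquad\text{and}\qquad(x_g-\hat r_a)_++\min(x_{g-1},\hat r_a)\quad(g\ge2).$$
Waiting then deletes the first $\omega=(\underline b_j-\tau^0-\overline r_a)_+$ zeros of the string, or all zeros if there are fewer. The machine can therefore update the label in place:

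1. For $g=\Gamma,\dots,1$, delete $\min(x_g,\hat r_a)$ zeros from block $g$. If $g<\Gamma$, insert them into block $g+1$.
2. Add $\overline r_a+\omega$ to $\tau^0$.
3. Let $X$ be the current number of zeros. Reject if $\tau^0+(X+\hat r_a-\omega)_+>\overline b_j$.
4. If $\hat r_a\ge\omega$, insert $\hat r_a-\omega$ zeros at the front. Otherwise delete the first $\min(X,\omega-\hat r_a)$ zeros.

Step 1 never raises the number of zeros above its initial value. Step 3 is the feasibility test at $j$. As $\tau^0\ge\underline b_j$ after Step 2, it also ensures that Step 4 leaves at most $B-1$ zeros. The machine accepts if it reaches $d$ at cost at most $K$.

Lemma 1 now gives an equivalent instance of $CS$ of length $|I|^{O(1)}$, with $(1+\delta)\log\Lambda+O(\log|I|)$ cells. Choose $\alpha'>\sigma$ and $\delta>0$ with $\alpha'(1+\delta)\le\alpha$. An algorithm for $CS$ with exponent $\alpha'$ yields the first bound.

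If $\underline b=0$, store $\tau^\Gamma$ and $H'$ instead. Encode $H'$ by a string with $\Gamma$ ones and $L$ zeros, in which an element $y$ is a one preceded by exactly $y$ zeros in total. An update deletes the first one and inserts another. The same argument applies with $\Lambda_0$ in place of $\Lambda$. $\square$

Theorems 2, 4 and 7, together with $\Lambda_0\le\Lambda\le B^\Gamma$, give the announced equivalence.

**Corollary 1.** *Each of the following exponents, taken with the unary input size, equals $\sigma$:*

1. *the exponent of $\mathcal U^\Gamma$-$PD$ with respect to $B^\Gamma$, $\Lambda$ or $\Lambda_0$;*
2. *the exponent of $\mathcal U^\Gamma$-$TWSP$ with respect to $B^\Gamma$ or $\Lambda$;*
3. *the exponent of $\mathcal U^\Gamma$-$TWSP$ restricted to any regime, with respect to $\Lambda$.*

## 6 Concluding remarks

The deadline problem of [15] is complete for XNLP, and the number of labels measures its difficulty without loss in the exponent. An algorithm with running time $B^{(1-\epsilon)\Gamma}|I|^{O(1)}$ for some $\epsilon>0$ exists if and only if $\sigma<1$. If $\sigma=1$, label-setting has the optimal exponent. Otherwise, Theorem 7 transfers the whole gain in the exponent from satisfiability to robust paths.

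Two questions remain open. For fixed $\Gamma$ and an arbitrary polynomial dependence on the binary input size, Theorem 5(a) and [15] place the exponent of $B$ only between $\sigma\Gamma$ and $\Gamma+1$. For deadlines, we do not know whether the exponent with respect to $\Lambda_0$ is still $\sigma$ when $B$ is restricted to be polynomial in $\Gamma$.

## References

[1] A. Abboud, K. Bringmann, D. Hermelin, and D. Shabtay. SETH-based lower bounds for Subset Sum and Bicriteria Path. *ACM Transactions on Algorithms*, 18(1):6, 2022.

[2] After ETH: Directed Hamiltonicity in subexponential time. Preprint, arXiv:2612.06420, 2026.

[3] J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

[4] N. Alon, R. Yuster, and U. Zwick. Color-coding. *Journal of the ACM*, 42(4):844–856, 1995.

[5] D. Bertsimas and M. Sim. Robust discrete optimization and network flows. *Mathematical Programming*, 98:49–71, 2003.

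[6] H. L. Bodlaender, C. Groenland, J. Nederlof, and C. M. F. Swennenhuis. Parameterized problems complete for nondeterministic FPT time and logarithmic space. In *FOCS*, 2021. arXiv:2105.14882.

[7] T. M. Cover. Enumerative source encoding. *IEEE Transactions on Information Theory*, 19(1):73–77, 1973.

[8] M. Dalirrooyfard and V. Vassilevska Williams. Conditionally optimal approximation algorithms for the girth of a directed graph. arXiv:2004.11445, 2020.

[9] M. Elberfeld, C. Stockhusen, and T. Tantau. On the space and circuit complexity of parameterized problems: classes and completeness. *Algorithmica*, 71(3):661–701, 2015.

[10] E. Füchsle, H. Molter, R. Niedermeier, and M. Renken. Delay-robust routes in temporal graphs. arXiv:2201.05390, 2022.

[11] N. Goldberg and D. Shabtay. A parameterized complexity view on robust scheduling with budgeted uncertainty. arXiv:2602.02748, 2026.

[12] Y. Iwata and Y. Yoshida. On the equivalence among problems of bounded width. In *ESA*, 2015.

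[13] M. Lampis. The primal pathwidth SETH. In *SODA*, 2025.

[14] C. Lee, K. Lee, and S. Park. Robust vehicle routing problem with deadlines and travel time/demand uncertainty. *Journal of the Operational Research Society*, 63(9):1294–1306, 2012.

[15] A. Alves Pessoa, L. Di Puglia Pugliese, F. Guerriero, and M. Poss. Robust constrained shortest path problems under budgeted uncertainty. *Networks*, 66(2):98–111, 2015.

[16] F. Topsøe. Bounds for entropy and divergence for distributions over a two-element set. *Journal of Inequalities in Pure and Applied Mathematics*, 2(2), 2001.

## A Binomial estimates

For $p,q\ge1$, let
$$\Phi(p,q)=p\log\frac{p+q}{p}+q\log\frac{p+q}{q}.$$
The standard entropy bounds give
$$\Phi(p,q)-\log(p+q+1)\le\log M(p,q)\le\Phi(p,q).$$

Suppose that $\min(p,q)\to\infty$. For every fixed $c$, we eventually have $M(p,q)\ge\binom{p+q}{c}\ge((p+q)/c)^c$. Hence $\log(p+q)=o(\log M(p,q))$.

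The function $\Phi$ is homogeneous of degree one, and its partial derivatives lie between $0$ and $\log(p+q)$. Rounding its arguments thus changes it by $O(\log(p+q))$. For fixed $h$, it follows that
$$\log M\Big(\Big\lfloor\frac p{h+1}\Big\rfloor,\Big\lfloor\frac q{h+1}\Big\rfloor\Big)=\Big(\frac1{h+1}+o(1)\Big)\log M(p,q).$$
These are the estimates used in Theorem 4.

The binary entropy of $y\in[0,1]$ is at most $(4y(1-y))^{1/\ln4}$ [16], and hence at most $2\sqrt{y(1-y)}$. Taking $y=p/(p+q)$ gives $\Phi(p,q)\le2\sqrt{pq}$. Therefore $\Lambda_0\le4^{\sqrt{\Gamma L}}\le4^{\sqrt B}$, the case $L=0$ being trivial.

## B Proof of Lemma 6

We apply enumerative coding [7] to pieces of the string. Let $U$ be the least power of two greater than $p+q+1$, and fix an integer $c\ge3/\delta$. The *count* of a string with $p'$ ones and $q'$ zeros is $M(p',q')$. Within the allowed lengths, adding a symbol multiplies the count by a factor between $1$ and $U$.

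**Representation** Cut the string into non-empty pieces of count at most $U^{c+1}$. For each piece, store $p'$, $q'$ and its lexicographic rank among the strings with $p'$ ones and $q'$ zeros. This record takes $(c+3)\log U$ bits.

If $q'\ge1$, exactly $M(p',q'-1)$ of these strings begin with a zero. A piece can therefore be decoded or encoded symbol by symbol. The binomial coefficients involved are at most $U^{c+1}$ and are computed by successive multiplications and divisions. Splitting a piece, or moving a symbol between adjacent pieces, thus takes polynomial time and $O(\log U)$ extra bits. So does shifting the records along the tape.

**Number of pieces** Between operations, we maintain that every piece except the last has count greater than $U^c$. Concatenation of strings of prescribed lengths is injective, so the product of the counts is at most $M(p,q)$. There are therefore at most $1+\log M(p,q)/(c\log U)$ pieces.

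**Updates** To insert or delete a symbol, replace the affected piece by the part before the position, the new symbol if there is one, and the part after the position. This adds at most two pieces, and all counts remain at most $U^{c+1}$.

Then scan the pieces from left to right. While the current piece is not the last and has count at most $U^c$, move the first symbol of the next piece to its end. Discard pieces that become empty. The scan creates no piece, keeps all counts at most $U^{c+1}$, and restores the invariant.

At all times, the records occupy at most
$$(c+3)\log U\left(3+\frac{\log M(p,q)}{c\log U}\right)\le(1+\delta)\log M(p,q)+O(\log U)$$
cells. $\square$
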